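# High-Rank Preheating Sketches Full Fine-Tuning: The Critical Rank for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

High-Rank Preheating (HRP) initializes Low-Rank Adaptation (LoRA) by training a rank-$k$ adapter with one random frozen factor and keeping its leading singular vectors. These are meant to approximate the leading singular vectors of the full fine-tuning update. The original analysis covers only matrix factorization, where one gradient already reveals that update. We prove the approximation for every smooth convex loss and identify the rank it takes. A partial trace of the curvature defines a *critical rank* $k_*$, with no explicit dependence on width, depth or sample size. For $k>k_*$, the preheated factor follows a random sketch of the entire full fine-tuning trajectory, with mean-square error $O(k_*/(k-k_*))$ relative to the squared path length. The threshold is sharp in the worst case, including its constant: at rank $(1-\varepsilon)k_*$, the error can be arbitrarily large and HRP can miss a dominant direction. When the curvature is spread over many more than $k$ output directions, we show that preheating instead computes the initial gradient with an input-side preconditioner. The main tool is a dimension-free reverse Jensen inequality for a structured random resolvent.

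## 1 Introduction

Fine-tuning every weight of a large model is expensive. LoRA [2] lowers the cost by writing the update of a $b\times a$ weight matrix as a low-rank product $BA^\top$. Its performance depends on the initial factors, which are often computed from the pre-trained weights [3] or from the first gradient [4, 5].

Chen et al. [1] argue that the right initial directions are the leading singular vectors of the update that full fine-tuning would produce. Their method, HRP, estimates these directions without forming that update. It freezes a random $B$ with $k$ columns, trains $A$, and passes the top $r$ singular directions to a rank-$r$ adapter.

Their theory concerns the loss $\frac12\|X-M\|_F^2$. The negative gradient of this loss at zero is $M$, so gradient-based initialization is already exact and preheating cannot improve on it. The model therefore leaves open the question that motivates HRP. *When full fine-tuning turns away from its first gradient, does an adapter confined to a random subspace turn with it, and how large must its rank be?*

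We answer this question for convex losses under gradient flow. There are three contributions.

1. We define a critical rank $k_*$ and prove that preheating above it follows a sketch of the full fine-tuning trajectory (Theorems 1 and 2). The loss need not be quadratic or strongly convex, and it may change over time. For a fixed loss, the adapter also inherits the standard convergence guarantee of full fine-tuning, slowed by the factor $1-k_*/k$.

2. We prove that $k_*$ cannot be replaced by $(1-\varepsilon)k_*$ (Theorem 3). We also describe what preheating computes under widely spread curvature (Theorem 4). This yields a rank lower bound within a logarithm of $k_*$ for every curvature bound that treats input directions unevenly (Theorem 5).

3. We deduce that HRP finds a nearly optimal rank-$r$ row space of the full fine-tuning update, with no spectral gap assumption (Theorem 6). For a layer followed by a linear head with $c$ outputs, the required rank is $O(r+c)$ up to logarithms of the training time, at any width and sample size.

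## 2 Related Work

**Role of initialization.** PiSSA [3] uses the singular vectors of the pre-trained weights. LoRA-GA [4] and LoRA-One [5] use those of the initial gradient, and Liu and Ghezelbash [6] first whiten that gradient with curvature estimates. These methods use information at the pre-trained point. Our guarantee concerns the update at a later time of the user's choice.

**LoRA variations.** Freezing the random factor gives Asymmetric LoRA [7], which can be read as random projection of gradients [8]. The closest guarantee we know is due to Malladi et al. [9], who show that this projection preserves the tangent kernel entrywise. Entrywise accuracy does not control the small eigenvalues that govern long training. Malinovsky et al. [10] resample the frozen factor and obtain rates slowed by the ratio of width to rank.

For classic LoRA, Jang et al. [11] rule out spurious minima in a linearized model with $N$ examples once the rank is of order $\sqrt N$. Other works study landscapes under restricted convexity [12] and the existence of low-rank minimizers behind bottlenecks [13]. These results do not compare the adapter with the full fine-tuning trajectory.

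**Sketching.** For vector parameters, it is well understood that the sketch size should scale with an effective dimension [14–17], and that smaller sketches act as a ridge penalty [18]. A frozen factor is a more structured sketch, because the same $k$ random vectors serve all $a$ columns. Matrix concentration [19] handles such sketches at the price of logarithms of the dimension. Our bound has no such factors and has a sharp threshold. Its proof combines Maurey's sampling argument [20] with a column-by-column induction modelled on the analysis of randomly pivoted Cholesky [21].

## 3 Theory: What Preheating Computes

Subsection 3.1 defines the critical rank. Subsections 3.2 and 3.3 describe preheating above and below it.

### 3.1 Framework

Let $X\in\mathbb R^{b\times a}$ be the weight update. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a positive semidefinite operator $H$ on $\mathbb R^{b\times a}$, put $\|X\|_H^2=\langle X,HX\rangle$. A $b\times b$ matrix acts on $\mathbb R^{b\times a}$ by left multiplication.

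**Losses.** For $t\in[0,\tau]$, let $\mathcal L_t$ be a $C^2$ loss with
$$0\preceq\nabla^2\mathcal L_t(X)\preceq H^{(t)}\quad\text{for all }X .$$
The losses, their derivatives and $H^{(t)}$ are piecewise continuous in $t$. This allows learning-rate schedules and a fixed sequence of mini-batches. The *accumulated curvature* is $H=\int_0^\tau H^{(t)}dt$.

**Dynamics.** The frozen factor $B\in\mathbb R^{b\times k}$ is one of two types:

- *Gaussian*, with independent $\mathcal N(0,1/k)$ entries;
- *orthogonal*, equal to $\sqrt{b/k}$ times a uniformly random orthonormal frame, with $k\le b$.

Both satisfy $\mathbb E BB^\top=I$. Any other scaling of the adapter only rescales time. Full fine-tuning and preheating are the flows
$$\dot X_t=-\nabla\mathcal L_t(X_t),\qquad \dot A_t^\top=-B^\top\nabla\mathcal L_t(BA_t^\top),\qquad X_0=0,\quad A_0=0. \tag{1}$$
Let $\ell=\int_0^\tau\|\dot X_t\|_F\,dt$ be the path length of full fine-tuning. Let $\hat v\in\mathbb R^a$ be the top left singular vector of $A_\tau$, which is the output of HRP for $r=1$.

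**Critical rank.** View $H$ as a $b\times b$ array of $a\times a$ blocks, where $H_{ij}$ couples rows $i$ and $j$ of $X$. Its partial trace over outputs is $\operatorname{Tr}_{\rm out}H=\sum_iH_{ii}$. With $H_s=H(I+sH)^{-1}$, define
$$d=\|\operatorname{Tr}_{\rm out}H_1\|,\qquad k_*=2\int_0^1\|\operatorname{Tr}_{\rm out}H_s\|\,ds+\log(1+\|H\|). \tag{2}$$

The usual effective dimension is $\operatorname{tr}H_1$. The number $d$ is the largest share of it carried by one input direction, and it can be $a$ times smaller. Since $H_1\preceq H_s\preceq\frac{1+\|H\|}{1+s\|H\|}H_1$ for $s\in[0,1]$,
$$2d\le k_*\le(2d+1)\big(1+\log(1+\|H\|)\big). \tag{3}$$

### 3.2 Above the critical rank, preheating follows full fine-tuning

When $k\ll b$, the matrix $BB^\top$ is singular and far from the identity. Inside a resolvent, it nevertheless behaves like the identity on average.

**Theorem 1.** *Let $H\succ0$ and $k>k_*$. For Gaussian or orthogonal $B$,*
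$$(H^{-1}+I)^{-1}\ \preceq\ \mathbb E\,(H^{-1}+BB^\top)^{-1}\ \preceq\ \Big(H^{-1}+\big(1-\tfrac{k_*}{k}\big)I\Big)^{-1}.$$

Appendix A.2 gives the proof. The left inequality is Jensen's. For the right one, we reveal the columns of $B$ one at a time. Each column introduces sampling noise, but the earlier columns can cancel the part of that noise lying in high-curvature directions. The remaining costs add up to at most $k_*$.

Our main result transfers this inequality to the nonlinear flows (1).

**Theorem 2.** *Let $k>k_*$, with $B$ Gaussian or orthogonal. Then*
$$\mathbb E\sup_{t\le\tau}\|A_t^\top-B^\top X_t\|_F^2\ \le\ \frac{5k_*}{k-k_*}\,\ell^2. \tag{4}$$
*If $\mathcal L_t=\mathcal L$ does not depend on $t$, then $\ell^2\le\log(3+\|H\|)\,\|X_\tau\|_F^2$, and*
$$\mathbb E\,\mathcal L(BA_\tau^\top)\ \le\ \min_X\Big\{\mathcal L(X)+\frac{\|X\|_F^2}{2\tau(1-k_*/k)}\Big\}. \tag{5}$$

Appendix A.3 gives the proof. The product $BA_t^\top$ need not be close to $X_t$, since its columns stay in a random subspace. What (4) says is that the trained factor is nearly the matrix one would get by running full fine-tuning and sketching the result afterwards. Such a sketch is enough to estimate right singular vectors.

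The minimum in (5) is over matrices of any rank. Without the factor $1-k_*/k$, it is the standard guarantee for full fine-tuning. In matrix factorization, a random frozen factor removes only a fraction $k/b$ of the loss [1, Theorem 1]. Inequality (5) shows that this width penalty is absent whenever $k\ge 2k_*$.

**Several layers.** Theorems 1 and 2 hold unchanged when $X$ is a tuple of layer updates with independent frozen factors. In that case, $\operatorname{Tr}_{\rm out}H$ is the direct sum of the partial traces of the within-layer blocks of $H$. The layers may interact arbitrarily.

### 3.3 Below the critical rank, preheating can fail

**The threshold is sharp.** The factor 2 in (2) and the logarithmic gap between $d$ and $k_*$ are both necessary.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there are dimensions $a,b$ and a convex quadratic loss with Hessian $H$ such that, at $\tau=1$,*
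$$k_*\ge1/\varepsilon,\qquad \ell\le2\|X_1\|_F,\qquad \sigma_1(X_1)^2\ge(1-\varepsilon)\|X_1\|_F^2,$$
*and the following holds. For every $1\le k\le(1-\varepsilon)k_*$ and either type of $B$, with probability at least $1-\varepsilon$,*
$$\|A_1^\top-B^\top X_1\|_F\ge\frac{\|X_1\|_F}{\varepsilon},\qquad \mathcal L(BA_1^\top)\ge\mathcal L(X_1)+\frac{\|X_1\|_F^2}{\varepsilon},\qquad \|X_1\hat v\|^2\le\varepsilon\|X_1\|_F^2 .$$

Appendix A.4 gives the proof. In this example the full update is nearly rank one, and HRP misses it. The tracking error and the excess loss are arbitrarily large at rank $(1-\varepsilon)k_*$, while Theorem 2 bounds both at rank $(1+\varepsilon)k_*$. The example has a very large input dimension, so it establishes sharpness among dimension-free bounds.

**Widely spread curvature is averaged.** Put $\phi(x)=\int_0^1e^{-sx}ds$.

**Theorem 4.** *Let $\mathcal L(X)=\frac12\|X\|_H^2-\langle G,X\rangle$, let $\tau=1$, and let $B$ be Gaussian. Put $T=\operatorname{Tr}_{\rm out}H$ and $Y=G\,\phi(T/k)$. For every $k\ge1$,*
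$$\big(\mathbb E\|A_1^\top-B^\top Y\|_F^2\big)^{1/2}\le5\Big(\|H\|+\sqrt{\|H\|\,\|T\|/k}\Big)\|Y\|_* .$$

Appendix A.5 gives the proof. The bound is informative when $G$ has low rank, $\|H\|$ is small and $\|T\|$ is comparable to $k$. Full fine-tuning then gives $X_1\approx G$. Preheating instead damps each input direction according to its total curvature over all outputs. This damping can reorder singular directions, which gives a lower bound for a prescribed $H$.

**Theorem 5.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $H\succeq0$ satisfy $\lambda_{\min}(\operatorname{Tr}_{\rm out}H_1)\le d/2$, let $1\le k\le c_0d$, and let $B$ be Gaussian. Then some convex quadratic loss with Hessian at most $H$ has, at $\tau=1$,*
$$\sigma_2(X_1)\le0.8\,\sigma_1(X_1),\qquad \mathbb E|\langle\hat v,v_1(X_1)\rangle|\le C_0\big(k^{-1/2}+\sqrt{k/d}\big),$$
*where $v_1(X_1)$ is the top right singular vector.*

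Appendix A.6 gives the proof. For $1\ll k\ll d$, HRP thus returns a direction almost orthogonal to the leading direction of full fine-tuning at the same time. By (3), $d$ is within a logarithmic factor of $k_*$.

## 4 Method: Choosing the Preheating Rank

Theorem 2 ties together the two hyperparameters of HRP. The duration determines which full fine-tuning update is estimated, and the critical rank at that duration determines the rank.

> **Algorithm 1: HRP [1] with rank set by the curvature**
>
> **Input:** final rank $r$, duration $\tau$, and preheating rank $k\ge r$ with $k>k_*$.
>
> 1. Draw a Gaussian or orthogonal $B\in\mathbb R^{b\times k}$ and freeze it.
> 2. Train $A$ from zero for time $\tau$, following (1).
> 3. Let $V\in\mathbb R^{a\times r}$ hold the top $r$ left singular vectors of $A_\tau$.
> 4. Initialize a rank-$r$ adapter with right factor $V$ and left factor zero.

For orthogonal $B$, step 3 is the SVD of $BA_\tau^\top$ used in [1].

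**Theorem 6.** *Let $\delta^2=5k_*\ell^2/(k-k_*)$. Algorithm 1 satisfies*
$$\mathbb E\|X_\tau(I-VV^\top)\|_F^2\ \le\ \sum_{i>r}\sigma_i(X_\tau)^2+2\sqrt{r/k}\,\|X_\tau\|_F^2+2\delta\|X_\tau\|_F+\delta^2. \tag{6}$$
*Suppose also that the loss is fixed, $\beta$-smooth and has finite infimum $\mathcal L^*$. Then the limiting loss $\mathcal L_\infty$ of Asymmetric LoRA with $V$ frozen satisfies*
$$\mathbb E\mathcal L_\infty-\mathcal L^*\le2\big(\mathcal L(X_\tau)-\mathcal L^*\big)+\beta\,\mathbb E\|X_\tau(I-VV^\top)\|_F^2 .$$

Appendix A.7 gives the proof. The first term of (6) is the error of the ideal initialization, which knows $X_\tau$. For a fixed loss, the other terms total at most $\varepsilon\|X_\tau\|_F^2$ at a rank
$$k=O\Big(\frac{r+k_*\log(3+\|H\|)}{\varepsilon^2}\Big).$$
Gradient-SVD initialization targets the singular vectors of $X_\tau$ as $\tau\to0$. HRP reaches any later time whose critical rank is well below $k$.

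## 5 Examples

We report no experiments. Instead, we evaluate the critical rank in four models.

**Matrix factorization.** Here $H=\tau I$, so $k_*=(2b+1)\log(1+\tau)$. A small rank reaches only times of order $k/b$, in agreement with [1, Theorem 1]. This is enough for HRP because $X_\tau=(1-e^{-\tau})M$ never changes direction.

**A layer followed by a linear head.** Let $\mathcal L(X)=\frac1N\sum_i f_i(FXx_i)$, where $F\in\mathbb R^{c\times b}$ and $0\preceq\nabla^2f_i\preceq I$. This includes squared loss and softmax cross-entropy. With $\Sigma=\frac1N\sum_ix_ix_i^\top$, we may take $HX=\tau F^\top FX\Sigma$. Then
$$k_*=2\log\det\big(I+\tau\|\Sigma\|FF^\top\big)+\log(1+\|H\|)\le(2c+1)\log(1+\|H\|).$$
The range of times covered by Theorem 2 grows exponentially in $k/c$.

**A linearized network.** Let $\mathcal L(X)=\sum_{i\le N}f_i(\langle J_i,X\rangle)$ with $0\le f_i''\le1$, and suppose that $\Theta_{ij}=\langle J_i,J_j\rangle$ is invertible. Take $HX=\tau\sum_i\langle J_i,X\rangle J_i$. Since $H_1$ is at most the projector onto the span of the $J_i$,
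$$d\le\Big\|\sum_iJ_i^\top J_i\Big\|\Big/\lambda_{\min}(\Theta).$$
Suppose that $J_i=u_ix_i^\top$ with unit vectors $u_i,x_i$, that $\Theta\succeq I/2$, and that $\|\sum_ix_ix_i^\top\|=O(1+N/a)$. Then $k_*=O\big((1+N/a)\log(2+\|H\|)\big)$. Counting parameters shows that a frozen-factor adapter needs $k\ge N/a$ to fit arbitrary labels.

**A direction invisible to the first gradient.** Fix a unit vector $u$ and a small $\eta>0$. For a uniformly random unit vector $w\perp e_1$, let
$$\mathcal L(X)=\tfrac12(u^\top Xe_1-1)^2+\tfrac12\big(u^\top X(e_1-\eta w)\big)^2 .$$
The initial gradient is $-ue_1^\top$, while $X_\infty=u(e_1+w/\eta)^\top$. Any $r$ directions chosen from that gradient capture an expected fraction at most $\eta^2+r/(a-1)$ of $\|X_\infty\|_F^2$.

The nonzero Hessian eigenvalues lie in $[\eta^2/3,3]$, so $X_\tau$ is close to $X_\infty$ at $\tau=\eta^{-3}$. This is a linear head with $c=1$. By Theorem 6, HRP captures 99% in expectation at rank $O(r+\log^2(1/\eta))$.

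## 6 Conclusion

For smooth convex losses, preheating well above the critical rank computes a sketch of full fine-tuning. Its leading singular vectors therefore approximate the initialization that HRP was designed to find. The rank is governed by the degrees of freedom per input direction, and the threshold is sharp in the worst case.

Our analysis assumes convexity and gradient flow. It does not cover nonconvex feature learning or Adam. For a prescribed Hessian, logarithmic factors remain between Theorems 5 and 6.

## Appendix A: Proofs of Theorems

### A.1 Notations and Lemmas

Write $C_t=A_t^\top$, $\Omega=BB^\top$ and $\|Z\|_{L^2}=(\mathbb E\|Z\|_F^2)^{1/2}$. For an operator $R\succ0$ and a linear map $U$, the Woodbury identity gives
$$\langle M,(R^{-1}+UU^*)^{-1}M\rangle=\min_c\big\{\|M-Uc\|_R^2+\|c\|^2\big\}. \tag{7}$$

If $B$ is Gaussian and $k\le b$, rotation invariance shows that $\mathbb E[\Omega\mid\operatorname{range}B]$ is $b/k$ times the projector onto that range. This matrix has the law of $\Omega$ in the orthogonal case. By Jensen's inequality,
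$$\mathbb E_{\rm orthogonal}\,\psi(\Omega)\le\mathbb E_{\rm Gaussian}\,\psi(\Omega)\quad\text{for every convex }\psi. \tag{8}$$

**Lemma 1.** *For $g\sim\mathcal N(0,I_b)$, $R\succeq0$ and $Y\in\mathbb R^{b\times a}$,*
$$\mathbb E\|(gg^\top-I)Y\|_R^2\le2\operatorname{tr}\big(Y(\operatorname{Tr}_{\rm out}R)Y^\top\big).$$

*Proof.* Let $Z$ be a $b\times b$ standard Gaussian matrix. The matrices $gg^\top-I$ and $(Z+Z^\top)/\sqrt2$ are centered and have the same covariance. Hence the left side is at most $\mathbb E\|ZY\|_R^2+\mathbb E\|Z^\top Y\|_R^2$. Both $ZY$ and $Z^\top Y$ have independent centered rows with covariance $Y^\top Y$. Each term therefore equals $\sum_i\operatorname{tr}(R_{ii}Y^\top Y)$. ∎

With several layers, the matrices $gg^\top-I$ of different layers are independent and centered, so cross-layer terms vanish. Lemma 1 then holds with the partial trace of Subsection 3.2, and the proofs in A.2 and A.3 apply unchanged.

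**Lemma 2.** *Let $X$ be deterministic and $\|C-B^\top X\|_{L^2}\le\delta$. Then $C^\top C-X^\top X=E_1+E_2$, where*
$$\mathbb E\|E_1\|_F\le\sqrt{2/k}\,\|X\|_F^2,\qquad \mathbb E\|E_2\|_*\le2\delta\|X\|_F+\delta^2.$$

*Proof.* Take $E_1=X^\top(\Omega-I)X$. For Gaussian $B$,
$$\mathbb E\|E_1\|_F^2=\big(\|X\|_F^4+\|X^\top X\|_F^2\big)/k\le 2\|X\|_F^4/k,$$
and (8) covers orthogonal $B$. With $Z=C-B^\top X$, we have $\|E_2\|_*\le2\|Z\|_F\|B^\top X\|_F+\|Z\|_F^2$. Apply Cauchy–Schwarz and $\|B^\top X\|_{L^2}=\|X\|_F$. ∎

The first bound in the next lemma is standard. The second is in the spirit of [22].

**Lemma 3.** *Let $x_t$ be the gradient flow, started at zero, of a convex $\beta$-smooth $C^2$ function $f$. For every $z$,*
$$f(x_\tau)\le f(z)+\frac{\|z\|^2}{2\tau},\qquad \Big(\int_0^\tau\|\dot x_t\|dt\Big)^2\le\log(3+\beta\tau)\|x_\tau\|^2 .$$

*Proof.* Convexity gives $\frac{d}{dt}\frac12\|x_t-z\|^2\le f(z)-f(x_t)$. Thus
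$$\int_0^\tau\big(f(x_t)-f(z)\big)dt\le\tfrac12\|z\|^2 .$$
The first claim follows because $f(x_t)$ is nonincreasing.

Taking $z=x_\tau$ and integrating by parts gives $\int_0^\tau t\|\dot x_t\|^2dt\le\frac12\|x_\tau\|^2$. The speed is nonincreasing by convexity, so $\|\nabla f(x_\tau)\|\le\|x_\tau\|/\tau$. Smoothness now yields
$$\int_0^\tau\|\dot x_t\|^2dt=f(0)-f(x_\tau)\le\Big(\frac1\tau+\frac\beta2\Big)\|x_\tau\|^2 .$$
With $t_0=\tau/(2+\beta\tau)$, we obtain $\int_0^\tau(t+t_0)\|\dot x_t\|^2dt\le\|x_\tau\|^2$. Since $\int_0^\tau(t+t_0)^{-1}dt=\log(3+\beta\tau)$, Cauchy–Schwarz finishes the proof. ∎

### A.2 Proof for Theorem 1

The matrix inverse is operator convex. This gives the left inequality. By (8), it also reduces the right inequality to Gaussian $B$.

Write $\Omega=\frac1k\sum_{i=1}^kg_ig_i^\top$ with independent standard Gaussian $g_i$. Put $\mu(s)=\|\operatorname{Tr}_{\rm out}H_s\|$, and define
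$$R_j=\Big(H^{-1}+\frac1k\sum_{i\le j}g_ig_i^\top\Big)^{-1},\qquad s_0=0,\qquad s_{j+1}=s_j+\frac1{k+2\mu(s_j)} .$$

**Step 1: $\mathbb ER_j\preceq H_{s_j}$.** This holds for $j=0$. Assume it for $j$, and fix deterministic matrices $M,Y$. Let $g=g_{j+1}$. Apply (7) with $R=R_j$, the map $Uc=gc^\top/\sqrt k$, and the candidate $c=\sqrt k\,Y^\top g$:
$$\langle M,R_{j+1}M\rangle\le\|M-gg^\top Y\|_{R_j}^2+k\|Y^\top g\|^2 .$$
By Lemma 1, the expectation of the right side over $g$ is at most
$$\|M-Y\|_{R_j}^2+2\operatorname{tr}\big(Y(\operatorname{Tr}_{\rm out}R_j)Y^\top\big)+k\|Y\|_F^2 .$$
This expression is affine and monotone in $R_j$. The induction hypothesis therefore gives
$$\langle M,\mathbb ER_{j+1}M\rangle\le\|M-Y\|_{H_{s_j}}^2+\big(k+2\mu(s_j)\big)\|Y\|_F^2 .$$
Minimize over $Y$ using (7) and $H_s^{-1}=H^{-1}+sI$. The minimum is $\langle M,H_{s_{j+1}}M\rangle$, which completes the induction.

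**Step 2: $s_k\ge1-k_*/k$.** Put $\Delta_j=s_{j+1}-s_j$ and $\mu_j=\mu(s_j)$. Summing the identity $\Delta_j(k+2\mu_j)=1$ gives
$$k(1-s_k)=2\sum_{j<k}\Delta_j\mu_j .$$
In particular $s_k\le1$. The function $\mu$ is positive and nonincreasing, and $2\Delta_j\mu_j\le1$. Hence
$$2\Delta_j\mu_j=2\Delta_j\mu_{j+1}+2\Delta_j\mu_j\Big(1-\frac{\mu_{j+1}}{\mu_j}\Big)\le2\int_{s_j}^{s_{j+1}}\mu(s)\,ds+\log\frac{\mu_j}{\mu_{j+1}} .$$
The sum over $j$ is at most $2\int_0^1\mu+\log(\mu(0)/\mu(1))$. Since $H\preceq(1+\|H\|)H_1$, this is at most $k_*$.

The two steps give $\mathbb ER_k\preceq H_{s_k}\preceq H_{1-k_*/k}$. ∎

### A.3 Proof for Theorem 2

Let $f(Z)$ be $\|Z\|_H^2$ plus an affine function of $Z$. We first note that, for every $X$,
$$\mathbb E\min_C\big\{f(BC)+\|C\|_F^2\big\}\le f(X)+\frac{k}{k-k_*}\|X\|_F^2. \tag{9}$$
If $H\succ0$, complete the square and apply (7) to both sides of the upper bound in Theorem 1. Otherwise, apply that case to $f(Z)+\eta\|Z-X\|_F^2$ and let $\eta\downarrow0$, using continuity of $k_*$ in $H$.

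**Step 1: a corrected sketch.** Define the random linear maps
$$\mathcal C(X)=\arg\min_C\big\{\|C-B^\top X\|_F^2+\|BC-X\|_H^2\big\},$$
$$D(X)=\mathcal C(X)-B^\top X,\qquad N(X)=B\,\mathcal C(X)-X .$$
The minimized expression equals $f(BC)+\|C\|_F^2+\|B^\top X\|_F^2$ for $f(Z)=\|Z-X\|_H^2-2\langle X,Z\rangle$. Since $f(X)=-2\|X\|_F^2$, inequality (9) gives, for deterministic $X$,
$$\mathbb E\big[\|D(X)\|_F^2+\|N(X)\|_H^2\big]\le\frac{k_*}{k-k_*}\|X\|_F^2. \tag{10}$$

**Step 2: comparison of the flows.** Fix $B$. Put $E_t=C_t-\mathcal C(X_t)$ and $Z_t=BC_t-X_t$, so that $BE_t=Z_t-N(X_t)$. Let $K_t$ be the average Hessian of $\mathcal L_t$ on the segment from $X_t$ to $BC_t$. Then $0\preceq K_t\preceq H^{(t)}$, and (1) gives
$$\dot E_t=-B^\top K_tZ_t-D(\dot X_t).$$
Consequently,
$$
\begin{aligned}
\frac d{dt}\|E_t\|_F^2&=-2\|Z_t\|_{K_t}^2+2\langle Z_t,K_tN(X_t)\rangle-2\langle E_t,D(\dot X_t)\rangle\\
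&\le\tfrac12\|N(X_t)\|_{H^{(t)}}^2+2\|E_t\|_F\|D(\dot X_t)\|_F .
\end{aligned}
$$
For $\eta>0$, let
$$\psi(t)=\eta+\frac12\int_0^\tau\|N(X_s)\|_{H^{(s)}}^2ds+2\int_0^t\|E_s\|_F\|D(\dot X_s)\|_Fds .$$
Since $E_0=0$, we have $\|E_t\|_F^2\le\psi(t)$, and hence $(\sqrt\psi)'\le\|D(\dot X_t)\|_F$. Letting $\eta\downarrow0$ yields
$$\sup_{t\le\tau}\|E_t\|_F\le\Big(\frac12\int_0^\tau\|N(X_t)\|_{H^{(t)}}^2dt\Big)^{1/2}+\int_0^\tau\|D(\dot X_s)\|_Fds .$$

**Step 3: averaging.** Because $N(X_t)=\int_0^tN(\dot X_s)ds$, Minkowski's inequality gives
$$\Big(\int_0^\tau\|N(X_t)\|_{H^{(t)}}^2dt\Big)^{1/2}\le\int_0^\tau\Big(\int_s^\tau\|N(\dot X_s)\|_{H^{(t)}}^2dt\Big)^{1/2}ds\le\int_0^\tau\|N(\dot X_s)\|_H\,ds .$$
Also $C_t-B^\top X_t=E_t+\int_0^tD(\dot X_s)ds$. Therefore
$$
\begin{aligned}
\sup_{t\le\tau}\|C_t-B^\top X_t\|_F&\le\int_0^\tau\Big(\tfrac1{\sqrt2}\|N(\dot X_s)\|_H+2\|D(\dot X_s)\|_F\Big)ds\\
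&\le\sqrt5\int_0^\tau\big(\|N(\dot X_s)\|_H^2+\|D(\dot X_s)\|_F^2\big)^{1/2}ds .
\end{aligned}
$$
The trajectory $X_s$ does not depend on $B$. Taking $L^2$ norms and applying (10) to each $\dot X_s$ proves (4).

**Step 4: a fixed loss.** Now $\nabla^2\mathcal L\preceq H/\tau$, so Lemma 3 gives the bound on $\ell$. Applied to $C\mapsto\mathcal L(BC)$, it also gives
$$2\tau\mathcal L(BC_\tau)\le\min_C\big\{2\tau\mathcal L(BC)+\|C\|_F^2\big\}.$$
For any $X$, the function $2\tau\mathcal L(Z)$ is at most
$$f(Z)=2\tau\mathcal L(X)+2\tau\langle\nabla\mathcal L(X),Z-X\rangle+\|Z-X\|_H^2 .$$
Applying (9) to this $f$ proves (5). ∎

### A.4 Proof for Theorem 3

**Construction.** Fix $\theta\ge2/\sqrt\varepsilon$ and an integer $n\ge2$ with
$$(1-\varepsilon)\frac{2n+1}{2n-2}\le1-\frac\varepsilon2 .$$
We will choose a large $h\ge1$, and then a large integer $q$. Set $p=2q$ and $m=(n-1)p+1$.

Let $\mathcal P_j$ be the space of real homogeneous polynomials of degree $j$ in $m$ variables. Give it the Fischer inner product $\langle f,g\rangle=f(\partial)g$. This inner product is rotation invariant, distinct monomials are orthogonal, and the adjoint of $\partial_i$ is multiplication by $x_i$. By Euler's identity,
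$$\sum_ix_i\partial_i=p\ \text{ on }\mathcal P_p,\qquad \sum_i\partial_ix_i=m+p-1=np\ \text{ on }\mathcal P_{p-1}.$$

Let the output space have orthonormal basis $e_0,\dots,e_m$. Let the input space be the orthogonal sum $\mathcal P_{p-1}\oplus\mathcal P_p\oplus\mathbb Rw$, with $\|w\|=1$. Define $J:\mathcal P_p\to\mathbb R^{b\times a}$ by
$$Jf=\sqrt{h/p}\,\sum_{i=1}^me_i(\partial_if)^\top+e_0f^\top .$$
Let $y$ be the polynomial $(x_1^2+\dots+x_m^2)^q$, normalized to unit norm. The loss is
$$\mathcal L(X)=\tfrac12\|J^*X-\sqrt h\,y\|^2-\theta\,e_0^\top Xw .$$

Its Hessian is $H=JJ^*$. The Euler identities give $J^*J=(h+1)I$ and $\operatorname{Tr}_{\rm out}H=nhI\oplus I\oplus0$. Hence $H_s=H/(1+s(h+1))$, and
$$k_*=\Big(\frac{2nh}{h+1}+1\Big)\log(h+2)\le(2n+1)\log(h+2).$$
This value does not depend on $q$, and it exceeds $1/\varepsilon$ for large $h$.

**Full fine-tuning.** Solving (1) gives
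$$X_t=\big(1-e^{-(h+1)t}\big)\frac{\sqrt h}{h+1}Jy+\theta t\,e_0w^\top .$$
The first term has Frobenius norm at most 1 and annihilates $w$. Thus $\theta^2\le\|X_1\|_F^2\le\theta^2+1$, $\sigma_1(X_1)\ge\theta$ and $\ell\le\theta+1$. This proves the stated properties of $X_1$. Also $\mathcal L(X_1)=\frac h2e^{-2(h+1)}-\theta^2\le0$.

**Preheating.** Let $z=B^\top e_0$, and let $g_1,\dots,g_k\in\mathbb R^m$ be the columns of $B$ with row 0 removed. The operator $R=J^*\Omega J$ has quadratic form
$$\langle f,Rf\rangle=\frac hp\sum_{j=1}^k\|\partial_{g_j}f\|^2+\|z\|^2\|f\|^2 .$$
The residual $\sqrt h\,y-J^*BC_t$ equals $e^{-tR}\sqrt h\,y$. Therefore
$$C_1=B^\top Jy'+\theta zw^\top,\qquad y'=\phi(R)\sqrt h\,y .$$

Rotate coordinates in $\mathbb R^m$ so that all $g_j$ lie in the span of the first $k$ coordinate vectors. This leaves $y$ unchanged. Let $\Pi$ project onto the polynomials in the other $m-k$ variables. On the range of $\Pi$, the operator $R$ equals $\|z\|^2I$.

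The projection $\Pi$ sets the first $k$ variables to zero. In $m$ variables, the Laplacian sends $\|x\|^{2i}$ to $2i(m+2i-2)\|x\|^{2i-2}$. So the squared Fischer norm of $\|x\|^{2q}$ is $\prod_{i=1}^q2i(m+2i-2)$, and
$$\|\Pi y\|^2=\prod_{i=0}^{q-1}\Big(1-\frac k{m+2i}\Big)\ \xrightarrow[q\to\infty]{}\ \Big(1-\frac1n\Big)^{k/2}>e^{-k/(2n-2)} .$$
Given $h$, choose $q$ so that $m>k_*$ and $\|\Pi y\|^2\ge e^{-k/(2n-2)}$ for all $1\le k\le k_*$. For $k\le(1-\varepsilon)k_*$, it follows that
$$h\|\Pi y\|^2\ge\omega:=h\,(h+2)^{-1+\varepsilon/2},$$
and $\omega\to\infty$ as $h\to\infty$.

The variable $\|z\|^2$ is $\chi_k^2/k$ for Gaussian $B$, and a ratio $(\chi_k^2/k)/(\chi_b^2/b)$ for orthogonal $B$. Hence there is $K$, depending only on $\varepsilon$, such that $K^{-1}\le\|z\|^2\le K$ with probability at least $1-\varepsilon$. On this event $\|y'\|\ge e^{-K}\sqrt\omega$, and three bounds follow.

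- The $\mathcal P_p$ block of $C_1$ is $zy'^\top$. The same block of $B^\top X_1$ has norm at most $\|z\|$. So $\|C_1-B^\top X_1\|_F\ge K^{-1/2}(\|y'\|-1)$.
- The residual formula gives $\mathcal L(BC_1)\ge\frac12e^{-2K}\omega-\theta^2K$.
- We have $|\langle\hat v,w\rangle|\le\|C_1w\|/\|C_1\|\le\theta/\|y'\|$. So $\|X_1\hat v\|\le1+\theta^2/\|y'\|$.

As $h\to\infty$, the first two lower bounds diverge while $\|X_1\|_F$ stays bounded. The third bound eventually gives $\|X_1\hat v\|^2\le4\le\varepsilon\|X_1\|_F^2$. A sufficiently large $h$ proves all the claims. ∎

### A.5 Proof for Theorem 4

Let $Y_t=G\int_0^te^{-sT/k}ds$, so that $Y_1=Y$ and $\dot Y_t=G-Y_tT/k$. The error $E_t=C_t-B^\top Y_t$ satisfies
$$\dot E_t=-B^\top H(BE_t)-\rho(Y_t),\qquad \rho(Z)=B^\top H(\Omega Z)-B^\top ZT/k .$$
The map $E\mapsto B^\top H(BE)$ is positive semidefinite, so $\|E_1\|_F\le\int_0^1\|\rho(Y_t)\|_Fdt$. For $t\le1$, $Y_t$ is $Y$ times a contraction, so $\|Y_t\|_*\le\|Y\|_*$. By linearity of $\rho$ and the SVD, it suffices to show that, for unit vectors $u,v$,
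$$\|\rho(uv^\top)\|_{L^2}\le5\Big(\|H\|+\sqrt{\|H\|\,\|T\|/k}\Big).$$

Rotate the output space so that $u=e_1$. This changes neither $T$ nor the law of $B$. Let $z_i\sim\mathcal N(0,I_k/k)$ be the rows of $B$, and put $w_{ij}=H_{ij}v$. Then
$$\rho(uv^\top)=\sum_{i,j}\zeta_{ij}w_{ij}^\top,\qquad \zeta_{ij}=\Big(z_iz_j^\top-\frac{\mathbf 1_{i=j}}kI\Big)z_1 .$$
The coefficients satisfy
$$\sum_i\|w_{i1}\|^2\le\|H\|^2,\qquad S:=\sum_{i,j}\|w_{ij}\|^2=\sum_j\|H(e_jv^\top)\|_F^2\le\|H\|\,\|T\| .$$

We split the sum into four parts and bound the second moment of each. We use $\mathbb E\|z_1\|^4\le3$.

- For $i=j=1$, we have $\mathbb E\|\zeta_{11}\|^2=((k+2)^2+1)/k^2\le10$. This gives $10\|H\|^2$.
- For $i\ne1$ and $j=1$, the terms are orthogonal in $L^2$ and $\mathbb E\|\zeta_{i1}\|^2\le3$. This gives $3\|H\|^2$.
- For $i=1$ and $j\ne1$, the terms are orthogonal and $\mathbb E\|\zeta_{1j}\|^2\le3/k$. This gives $3S/k$.
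- For $i,j\ne1$, terms with different unordered pairs $\{i,j\}$ are orthogonal. Here $\mathbb E\|\zeta_{ij}\|^2$ equals $1/k$ if $i\ne j$, and $(k+1)/k^2$ if $i=j$. This gives $2S/k$.

The triangle inequality finishes the proof, since $\sqrt{10}+\sqrt3<5$ and $\sqrt3+\sqrt2<5$. ∎

### A.6 Proof for Theorem 5

All implicit constants below are absolute. Let $v,v'$ be orthonormal eigenvectors of $\operatorname{Tr}_{\rm out}H_1$ with eigenvalues $d$ and $d'\le d/2$. For small $c_0$ we have $b\ge d\ge2$, so we can choose orthonormal $u,u'\in\mathbb R^b$. Put $s=4k/d\le4c_0\le1$, and define
$$H'=sH_1\preceq H,\qquad G=uv^\top+\tfrac34u'v'^\top,\qquad \mathcal L(X)=\tfrac12\|X\|_{H'}^2-\langle G,X\rangle .$$

We use the Davis–Kahan bound [23]: if a symmetric matrix with top eigenvalue gap $\gamma>0$ is perturbed by a symmetric $E$, the sine of the angle between the top eigenvectors is at most $2\|E\|/\gamma$.

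Full fine-tuning gives $X_1=\phi(H')G$. Since $\|H'\|\le s$, we have $\|X_1-G\|_F=O(s)$. For small $c_0$, it follows that $\sigma_2(X_1)\le0.8\,\sigma_1(X_1)$ and that $v_1(X_1)$ is within $O(s)$ of $\pm v$.

Next, $\|\operatorname{Tr}_{\rm out}H'\|=4k$. Theorem 4 gives $\|C_1-B^\top Y\|_{L^2}=O(\sqrt s)$, where
$$Y=\phi(4)\,uv^\top+\tfrac34\phi(4d'/d)\,u'v'^\top .$$
Here $\phi(4)<0.25$, while $\frac34\phi(4d'/d)\ge\frac34\phi(2)>0.32$. So $v'$ is the top eigenvector of $Y^\top Y$, with gap at least $0.03$. By Lemma 2,
$$\mathbb E\|C_1^\top C_1-Y^\top Y\|=O(k^{-1/2}+\sqrt s).$$
Davis–Kahan and $v\perp v'$ now give $\mathbb E|\langle\hat v,v\rangle|=O(k^{-1/2}+\sqrt s)$. Replacing $v$ by $v_1(X_1)$ adds $O(s)$. ∎

### A.7 Proof for Theorem 6

We use the standard comparison argument for sketched SVD [24]. Write $X=X_\tau$, $C=C_\tau$ and $P=VV^\top$. Let $P_*$ project onto the top $r$ right singular vectors of $X$. Since $P$ maximizes $\langle C^\top C,\cdot\rangle$ among rank-$r$ projectors,
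$$\|X(I-P)\|_F^2-\sum_{i>r}\sigma_i(X)^2=\langle X^\top X,P_*-P\rangle\le\langle C^\top C-X^\top X,P-P_*\rangle .$$
Theorem 2 verifies the hypothesis of Lemma 2. Since $\|P-P_*\|_F\le\sqrt{2r}$ and $\|P-P_*\|\le1$, the right side is at most $\sqrt{2r}\,\|E_1\|_F+\|E_2\|_*$. Taking expectations proves (6).

With $V$ frozen, the remaining problem is convex. Lemma 3 shows that its limiting loss is at most $\mathcal L(XP)$. Put $Z=X(I-P)$. By smoothness,
$$\mathcal L(XP)\le\mathcal L(X)+\|\nabla\mathcal L(X)\|_F\|Z\|_F+\frac\beta2\|Z\|_F^2\le\mathcal L(X)+\frac{\|\nabla\mathcal L(X)\|_F^2}{2\beta}+\beta\|Z\|_F^2 .$$
Finally, $\|\nabla\mathcal L(X)\|_F^2\le2\beta(\mathcal L(X)-\mathcal L^*)$. Substituting this and taking expectations gives the second claim. ∎
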